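# ON A SHARP FRICTION THRESHOLD FOR TREE-SHAPED GAS NETWORKS WITH CONSTANT NODAL CONTROLS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the isothermal Euler equations for an ideal gas on a tree of horizontal pipes with one supply node. The supply pressure, the positive outflow rates and the compression ratios are kept constant. We prove that every subsonic stationary state is locally exponentially stable in $H^2$ if each pipe satisfies $\lambda_{fric}L/D\ge 2\sqrt3$. This constant cannot be lowered: for every smaller one we construct a tree with unstable stationary states at arbitrarily small Mach number. For a single pipe the sharp constant is $2$. Moreover, on a line of identical pipes and compressor stations, every possible decay rate is exponentially small in the number of stations.

*Mathematics Subject Classification.* 35L50, 35R02, 35B35, 93D23.

*Key words and phrases.* Nodal control, gas network, quasilinear hyperbolic problem, stationary state, exponential stability.

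## 1. INTRODUCTION

This paper is about gas networks whose controls are held constant. Gugat and Sokolowski [11] study an optimal nodal control problem for the isothermal Euler equations and give conditions under which the optimal controls are constant near the end of the time horizon. They expect that constant controls drive the system to the corresponding stationary state, and they leave this open. We determine how much friction is needed for the local form of this statement to hold on all trees.

We use the ideal gas model of [11], with one supply node and positive demands. For a pipe $e$ with length $L^e$, diameter $D^e$ and friction coefficient $\lambda^e_{fric}$, put $\theta^e=\lambda^e_{fric}/D^e$. Our condition is

$$\theta^eL^e\ge 2\sqrt3\quad\text{for all pipes } e. \tag{1.1}$$

For $\lambda_{fric}^e=0.01$ it holds if each pipe is at least $347$ diameters long.

Under (1.1), every subsonic stationary state on a tree is locally exponentially stable, whatever the Mach numbers, diameters and compression ratios are (Theorem 6.1). With any smaller constant this is false, even for trees without compressors whose pipes differ only in length (Theorem 7.1). For a single pipe the sharp constant is $2$, so a tree can be unstable although each of its pipes is stable on its own. Finally, on a line of $n$ identical pipes whose pressure losses are restored by compressors of ratio $\kappa$, the decay rate is $O(\kappa^{-2n})$ (Theorem 8.1).

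The difficulty is that constant controls amplify waves. A consumer with a fixed flow rate reflects the Riemann invariants with the gain $(1+M)/(1-M)$, where $M$ is the Mach number. Junctions with continuous pressure can also produce energy. The friction must outweigh these effects at every frequency.

Earlier results use other boundary conditions or simpler models. Feedback stabilization of gas flow with a compressor is studied in [9]. The Lyapunov functions of [4], [14] treat a single pipe of any length, and [13] treats trees for the Saint-Venant equations. These works require dissipative boundary feedback. The recent turnpike result [10] concerns two sufficiently short pipes with one compressor and prescribed Riemann invariants at the boundary. Stability on general networks is known for a linear damped wave system [5] and for a simplified discretized model [1]. To our knowledge, no sharp condition has been given for the quasilinear system with the node conditions of [11].

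Several of our tools are borrowed. The property in Lemma 6.2 is known in circuit theory as unconditional stability of a two-port, see [16]. Lemma 5.2 is a damping estimate with a Kawashima-type correction, as in [15]. The passage from linear to nonlinear instability follows [7], [12].

## 2. THE PIPE MODEL AND ITS STATIONARY STATES

Let $G=(V,E)$ be a finite tree whose edges correspond to intervals $[0,L^e]$. The pressure is $p=a^2\rho$, where $\rho$ is the density. Let $q$ be the mass flux. Replacing $t$ by $at$ and $q$ by $q/a$ leaves $\theta^eL^e$ unchanged, so we take $a=1$. We omit the index $e$ where possible. On each pipe,

$$\rho_t+q_x=0,\qquad q_t+\Big(\rho+\frac{q^2}{\rho}\Big)_x=-\frac{\theta}{2}\,\frac{q|q|}{\rho}. \tag{2.1}$$

We consider stationary states $U_{ref}=(\rho_{ref},q_{ref})$ that are *subsonic*, that is, $0<q_{ref}<\rho_{ref}(x)$ on each closed interval $[0,L]$. The flux $q_{ref}$ is constant on each pipe. Put

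$$M=q_{ref}/\rho_{ref},\qquad \xi=1/M,\qquad \xi_0=\xi(0),\qquad \xi_L=\xi(L).$$

Then (2.1) gives $1<\xi_L<\xi_0$ and (compare [8])

$$\xi_x=-\frac{\theta\xi}{2(\xi^2-1)},\qquad \theta L=\xi_0^2-\xi_L^2-2\ln\frac{\xi_0}{\xi_L}. \tag{2.2}$$

## 3. THE NODE CONDITIONS WITH CONSTANT CONTROLS

One boundary node $v^*$ is the supply node, and all edges are directed away from it. At $v^*$ the density is a given constant. The other boundary nodes are the consumers, and there $q$ is a given positive constant.

At an interior node $v$ with incoming edge $e$ and outgoing edges $e'$ we require

$$(D^e)^2q^e(t,L^e)=\sum_{e'}(D^{e'})^2q^{e'}(t,0), \tag{3.1}$$

$$\rho^{e'}(t,0)=\kappa_v\,\rho^e(t,L^e)\quad\text{for all } e'. \tag{3.2}$$

At a junction $\kappa_v=1$, as in [2]. At a compressor, $\kappa_v\ge1$ is the constant compression ratio. These are the conditions of [11, Section 5] with the control $u=0$.

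## 4. THE NETWORKED SYSTEM AND ITS LINEARIZATION

Let $U_{ref}$ be a subsonic stationary state that satisfies the node conditions. Write $U=(\rho,q)$ and $Z=U-U_{ref}=(r,m)$, and put $s=r/\rho_{ref}$. The node conditions are linear in $Z$:

$$\begin{gathered} s \text{ is continuous and } m \text{ satisfies (3.1) at the interior nodes},\\ s=0 \text{ at } v^*,\qquad m=0 \text{ at the consumers}.\end{gathered} \tag{4.1}$$

Hence $\Pi^e=(D^e)^2\operatorname{Re}(s\overline m)$ vanishes at all boundary nodes, and at the interior nodes

$$\Pi^e(L^e)=\sum_{e'}\Pi^{e'}(0). \tag{4.2}$$

The linearization of (2.1) is

$$r_t+m_x=0,\qquad m_t+\big((1-M^2)r+2Mm\big)_x=-\theta Mm+\tfrac12\theta M^2r. \tag{4.3}$$

We write it as $Z_t=\mathcal AZ$, where $D(\mathcal A)$ consists of the edgewise $H^1$ functions that satisfy (4.1). Let $\|\cdot\|_k$ be the edgewise $H^k$-norm. The quasilinear system reads $Z_t=\mathcal AZ+\mathcal N(Z)$. For small $\|Z\|_2$, interpolation gives

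$$\|\mathcal N(Z)\|_0\le C\|Z\|_{L^\infty}\|Z\|_1\le C\|Z\|_0^{5/4}\|Z\|_2^{3/4}. \tag{4.4}$$

We call $Z_0\in H^2$ *compatible* if $Z_0$ and $\mathcal AZ_0+\mathcal N(Z_0)$ satisfy (4.1). Small *test functions*, that is, smooth real functions that vanish near the nodes, are compatible.

The node conditions determine the departing waves from the arriving ones. Indeed, if the arriving waves vanish at a node, then $m=(M+1)r$ on the outgoing edges and $m=(M-1)r$ on the incoming edge, so (4.1) forces $r=m=0$ there. Thus the following facts from [3, Appendices A and B] apply.

- The operator $\mathcal A$ generates a $C_0$-semigroup on $L^2$. Its resolvent is compact, since $D(\mathcal A)\subset H^1$.
- There is $\delta_0>0$ such that each compatible $Z_0$ with $\|Z_0\|_2\le\delta_0$ generates a unique maximal classical solution $Z\in C([0,T_{\max});H^2)$. If $\|Z(t)\|_2\le\delta_0$ throughout, then $T_{\max}=\infty$.

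**Definition 4.1.** The state $U_{ref}$ is *locally exponentially stable* with rate $\gamma>0$ if, for some $C$, all sufficiently small compatible $Z_0$ generate global solutions with $\|Z(t)\|_2\le Ce^{-\gamma t}\|Z_0\|_2$. It is *unstable* if, for some $\delta>0$, there are compatible $Z_0$ of arbitrarily small $H^2$-norm whose solutions reach $\|Z(t)\|_2\ge\delta$.

For the equation $\mathcal AZ=\lambda Z$ we use $\xi$ as the independent variable on each pipe. Put

$$y=m/q_{ref},\qquad P=(\xi^2-1)s,\qquad z=2\lambda/\theta .$$

Then $(1-M^2)r+2Mm=q_{ref}(P+2y)/\xi$. With a prime for $d/d\xi$, (2.2) and (4.3) give

$$y'=zP,\qquad P'+2y'=\big(z(\xi^2-1)+2\xi\big)y. \tag{4.5}$$

## 5. THE EIGENVALUES DECIDE THE STABILITY

**Theorem 5.1.** *Let $U_{ref}$ be a subsonic stationary state on a tree.*

*(i) If $U_{ref}$ is locally exponentially stable with rate $\gamma$, then all eigenvalues of $\mathcal A$ satisfy $\operatorname{Re}\lambda\le-\gamma$.*

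*Now assume that $\theta^eL^e\ge2$ for all $e\in E$.*

*(ii) If all eigenvalues satisfy $\operatorname{Re}\lambda<0$, then $U_{ref}$ is locally exponentially stable.*

*(iii) If some eigenvalue satisfies $\operatorname{Re}\lambda>0$, then $U_{ref}$ is unstable.*

The proof uses the following estimate for the highest derivatives.

**Lemma 5.2.** *Let $\theta^eL^e\ge2$ for all $e\in E$. There are $\delta_1\in(0,\delta_0]$ and $\gamma_0,C>0$ such that each solution with $\|Z\|_2\le\delta_1$ on $[0,t]$ satisfies*

$$\|Z(t)\|_2\le Ce^{-\gamma_0t}\|Z(0)\|_2+C\max_{0\le t'\le t}e^{-\gamma_0(t-t')}\|Z(t')\|_0. \tag{5.1}$$

*The same estimate holds for $Z(t)=e^{t\mathcal A}Z_0$ with any $Z_0\in D(\mathcal A^2)$.*

**Proof.** *Step 1: The weights.* Put $d=\xi_0-\xi_L$. By (2.2) we have $2<d(2\xi_0-d)$, so $\xi_0>1/d+d/2>\coth d$. Hence on each pipe there is an affine function $\beta(\xi)$ with

$$\beta'<1,\qquad \beta(\xi_L)<0,\qquad \tanh\beta(\xi_0)>1/\xi_0 .$$

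Write (2.1) as $U_t+F(U)_x=S(U)$. The matrix $F'(U)$ has the eigenvalues $c_\pm=q/\rho\pm1$ and the left eigenvectors

$$l_\pm=\frac{\xi\pm1}{q_{ref}}\,\big(\pm1-q/\rho,\ 1\big).$$

First let $U=U_{ref}$ in these expressions, and let $Z$ solve (4.3). Then $w_\pm=l_\pm Z=\xi y\pm(P+y)$. From (4.5) with $z$ replaced by $(2/\theta)\partial_t$ we get

$$(\partial_t+c_\pm\partial_x)w_\pm=-k_\pm(w_++w_-),\qquad k_\pm=\frac{\theta(2\xi\pm1)}{4\xi(\xi\mp1)}. \tag{5.2}$$

With $h_\pm=e^{\mp2\beta}/(\xi\pm1)$ and $\chi=2(h_+k_++h_-k_-)$, it follows that

$$\partial_t\sum_\pm h_\pm w_\pm^2+\partial_x\mathcal F=-2(1-\beta')\frac{|\xi_x|}{\xi}\sum_\pm e^{\mp2\beta}w_\pm^2-\chi w_+w_-. \tag{5.3}$$

Here, with $b=\tanh(2\beta)/(2\xi)<1/2$,

$$\mathcal F=\sum_\pm c_\pm h_\pm w_\pm^2=4\cosh(2\beta)\Big[(1-2b)\,yP-bP^2+\big(1-b(\xi^2+1)\big)y^2\Big].$$

The first term in the bracket is a positive multiple of $\Pi$. The remaining quadratic form is positive definite at $x=L$, where $b<0$. It is negative definite at $x=0$, where $b>1/(\xi_0^2+1)$.

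Since $G$ is a tree, we can choose positive numbers $\nu_v,\nu_e$ successively, starting at $v^*$, such that for each edge $e$ from $v$ to $v'$

$$\nu_e\mathcal F(0)\le\nu_v\Pi^e(0)-c|Z^e(0)|^2,\qquad \nu_e\mathcal F(L)\ge\nu_{v'}\Pi^e(L)+c|Z^e(L)|^2$$

with some $c>0$. By (4.2), all nodal values that satisfy (4.1) obey

$$\sum_e\nu_e\big(\mathcal F(0)-\mathcal F(L)\big)\le-c\sum_e\big(|Z^e(0)|^2+|Z^e(L)|^2\big). \tag{5.4}$$

*Step 2: The second derivatives.* Now let $U$ solve the quasilinear system with small $\|Z\|_2$. Then $W=U_{tt}$ satisfies (4.1) and

$$W_t+(F'(U)W)_x=S'(U)W+S''(U)(U_t,U_t)-\big(F''(U)(U_t,U_t)\big)_x .$$

Since $F'(U)$ is invertible, (2.1) gives

$$\|U_t\|_0\le C\|Z\|_1,\quad \|U_t\|_1+\|W\|_0\le C\|Z\|_2,\quad \|Z\|_2\le C(\|W\|_0+\|Z\|_1).$$

From now on we evaluate $l_\pm$ and $c_\pm$ at $U$ and put $w_\pm=l_\pm W$. This changes $l_\pm$, $c_\pm$ and their first derivatives by $O(\|Z\|_2)$, uniformly in $x$. So (5.2) holds up to a source of $L^2$-norm $O(\|Z\|_2^2)$.

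The energy identities below are valid in integrated form, since the $w_\pm$ solve transport equations with nonvanishing $C^1$ speeds and $L^2$ sources. Thus (5.3) holds up to an $L^1$-error $O(\|Z\|_2^3)$. For small $\delta_1$, (5.4) holds with $W$ in place of $Z$ and $c/2$ in place of $c$.

*Step 3: The mixed term.* Put $\psi=l_+U_t$. Pointwise, $\psi_t=w_++O(|U_t|)$ and $\psi_t+c_+\psi_x=O(|U_t|)$. As $c_+-c_-=2$, this yields

$$\partial_t(\psi w_-)+\partial_x(c_-\psi w_-)=\frac{2}{c_+}w_+w_-+R,\qquad \|R\|_{L^1}\le C\|Z\|_1\|Z\|_2 .$$

Define

$$\mathcal E=\sum_e\nu_e\int_0^{L^e}\Big(h_+w_+^2+h_-w_-^2+\tfrac12\chi(1+M)\,\psi w_-\Big)dx .$$

In $d\mathcal E/dt$ the terms with $w_+w_-$ cancel up to $O(\|Z\|_2^3)$. The new nodal terms are $O(|\psi||W|)$, and $|\psi|^2\le C\|Z\|_1\|Z\|_2$. Young's inequality and (5.4) therefore give

$$\frac{d\mathcal E}{dt}\le-c\|W\|_0^2+C\|Z\|_1\|Z\|_2+C\|Z\|_2^3 .$$

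We use $\|Z\|_1\le\eta\|Z\|_2+C_\eta\|Z\|_0$ with small $\eta$, and we decrease $\delta_1$. For some $\gamma_0>0$ we obtain

$$c\|Z\|_2^2-C\|Z\|_0^2\le\mathcal E\le C\|Z\|_2^2,\qquad \frac{d\mathcal E}{dt}\le-4\gamma_0\mathcal E+C\|Z\|_0^2 .$$

Integration gives (5.1). For the linear system the same proof applies with $l_\pm,c_\pm$ evaluated at $U_{ref}$ and without the cubic terms. $\square$

**Proof of Theorem 5.1.** The test functions are dense in $L^2$. So for each eigenvalue $\lambda$ there is a test function $\zeta$ whose spectral projection at $\lambda$ is not zero, and then $\|e^{t\mathcal A}\zeta\|_0\ge ce^{t\operatorname{Re}\lambda}$. Let $Z^\eta$ be the solution with initial value $\eta\zeta$.

(i) By (4.4) and Duhamel's formula, $Z^\eta(t)/\eta\to e^{t\mathcal A}\zeta$ in $L^2$ as $\eta\to0$. Hence $\|e^{t\mathcal A}\zeta\|_0\le Ce^{-\gamma t}$, which proves (i).

For (ii) and (iii), note that (5.1) gives

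$$\|e^{t\mathcal A}Z_0\|_2\le Ce^{-\gamma_0t}\|Z_0\|_2+C_t\|Z_0\|_0\quad\text{on } D(\mathcal A^2).$$

Fix $t$ with $Ce^{-\gamma_0t}<1/2$. By compact embedding there is an orthogonal projection $Q$ of finite rank in $D(\mathcal A^2)\subset H^2$ with $C_t\|Z_0-QZ_0\|_0\le\frac12\|Z_0\|_2$. Then $\|e^{t\mathcal A}-e^{t\mathcal A}Q\|<1$. So the semigroup is quasi-compact on $D(\mathcal A^2)$, and by similarity also on $L^2$. By [6, Theorem V.3.7], it is the sum of an exponentially decaying part and a finite-dimensional part that belongs to the eigenvalues with $\operatorname{Re}\lambda\ge0$.

(ii) Here $\|e^{t\mathcal A}\|\le Ce^{-2\gamma t}$ on $L^2$ for some $\gamma\in(0,\gamma_0]$. As long as $\|Z\|_2\le\delta\le\delta_1$, (4.4) gives $\|\mathcal N(Z)\|_0\le C\delta\|Z\|_0$. For small $\delta$, Gronwall's lemma yields $\|Z(t)\|_0\le Ce^{-\gamma t}\|Z_0\|_0$. Then (5.1) yields $\|Z(t)\|_2\le Ce^{-\gamma t}\|Z_0\|_2$. For small $Z_0$ the bound $\delta$ is thus never reached, and (ii) follows.

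(iii) Let $\lambda$ have the largest real part $\sigma>0$. Then $\|e^{t\mathcal A}\|\le Ce^{9\sigma t/8}$. Moreover,

$$C_1\Theta(t)\le\|e^{t\mathcal A}\zeta\|_0\le C_2\Theta(t),\qquad \Theta(t)=(1+t)^ke^{\sigma t},$$

for some integer $k\ge0$ and $0<C_1\le C_2$. Suppose that $\|Z^\eta\|_2$ stays below $\delta_1$. As long as $\|Z^\eta\|_0\le2C_2\eta\Theta$, Duhamel's formula and (4.4) give

$$\|Z^\eta(t)-\eta e^{t\mathcal A}\zeta\|_0\le C_3\big(\eta\Theta(t)\big)^{5/4}$$

with $C_3$ independent of $\eta$. Fix $\delta_2>0$ with $C_3\delta_2^{1/4}\le C_1/2$, and let $\eta<\delta_2$. By continuity, the estimate holds until $\eta\Theta(t)=\delta_2$. At that time $\|Z^\eta\|_0\ge C_1\delta_2/2$. So for all small $\eta$, the norm $\|Z^\eta\|_2$ reaches $\min\{\delta_1,C_1\delta_2/2\}$. $\square$

## 6. THE STATE APPROACHES THE STATIONARY STATE

We come to the main result.

**Theorem 6.1.** *Consider (2.1) on a tree with the node conditions of Section 3. Assume that $\theta^eL^e\ge2\sqrt3$ for all $e\in E$, or that the tree is a single pipe with $\theta L\ge2$. Then every subsonic stationary state is locally exponentially stable.*

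For $f=e^{z\xi}y$ and $g=e^{z\xi}(P+y)$, the system (4.5) becomes

$$f'=zg,\qquad g'=(z\xi^2+2\xi)f. \tag{6.1}$$

Define real functions by $N=|f|^2$, $J+iI=g\overline f$ and $K=\xi^2N+|g|^2$. Then $\Pi$ is a positive multiple of $J-N$, and

$$J'=2\xi N+K\operatorname{Re}z. \tag{6.2}$$

The proof rests on the following lemma. It says that a pipe with (1.1) carries the inequality $\Pi\ge0$ from its outlet to its inlet.

**Lemma 6.2.** *Let $\theta L\ge2\sqrt3$, $\operatorname{Re}z\ge0$ and $z\ne0$. If a nontrivial solution of (6.1) satisfies $J(\xi_L)\ge N(\xi_L)$, then $J(\xi_0)>N(\xi_0)$.*

**Proof.** Since $z\neq0$, the function $f$ does not vanish on any interval. So (6.2) gives $J>0$ on $(\xi_L,\xi_0]$. In particular, $f(\xi_0)\ne0$.

The function $\xi^2-2\ln\xi$ increases for $\xi\ge1$. By (2.2) its value at $\xi_0$ is at least $1+2\sqrt3>4.46$, while its value at $5/2$ is less than $4.42$. Define $\xi_1>0$ by $\xi_1^2=\max\{\xi_L^2,\xi_0^2-4\}$, and put $\Delta=\xi_0^2-\xi_1^2$. Then

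$$\xi_0>\tfrac52,\qquad \xi_1>\tfrac32,\qquad \xi_0/\xi_1<\tfrac53,\qquad 2\sqrt3<\Delta\le4, \tag{6.3}$$

and we have $\xi_1=\xi_L$ or $\Delta=4$. On the imaginary axis it suffices, by conjugation, to consider $z=i\omega$ with $\omega>0$.

**Case 1:** $z=i\omega$ with $0<\omega\le1.3$. Write $\|f\|_*^2=\int_{\xi_1}^{\xi_0}2\xi|f|^2d\xi$, so that

$$J(\xi_0)=J(\xi_1)+\|f\|_*^2 .$$

Let $\tilde f$ be the affine function with the values $f_0=f(\xi_0)$ at $\xi_0$ and $f_1=f(\xi_1)$ at $\xi_1$. It is enough to show

$$J(\xi_1)+\|\tilde f\|_*^2\ge|f_0|^2\qquad\text{and}\qquad\|f\|_*>\|\tilde f\|_*. \tag{6.4}$$

Integration gives

$$\|\tilde f\|_*^2=\frac\Delta3\,\mathcal Q+\frac{(\xi_0-\xi_1)^2}{6}\big(|f_0|^2-|f_1|^2\big),\qquad \mathcal Q=|f_0|^2+\operatorname{Re}(f_0\overline{f_1})+|f_1|^2 .$$

Suppose that $\xi_1=\xi_L$. Then $J(\xi_1)\ge|f_1|^2$, so we may assume $|f_0|>|f_1|$. We have

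$$\mathcal Q=\tfrac34|f_0+f_1|^2+\tfrac14|f_0-f_1|^2\ge\tfrac{\sqrt3}{2}\big(|f_0|^2-|f_1|^2\big).$$

As $\Delta>2\sqrt3$, it follows that $\|\tilde f\|_*^2\ge|f_0|^2-|f_1|^2$.

Suppose that $\Delta=4$. Then $\xi_0-\xi_1<1$, and $\mathcal Q\ge\frac34\max\{|f_0|^2,|f_1|^2\}$ gives $\|\tilde f\|_*^2\ge|f_0|^2$. In both situations the first inequality in (6.4) holds.

For the second one, put $\varphi=f-\tilde f$, which vanishes at $\xi_1$ and $\xi_0$. By (6.1) we have $2\xi f=-\mu\varphi''$, where

$$\mu=\frac{2}{\omega(\omega\xi-2i)},\qquad \operatorname{Re}\mu=\frac{2\xi}{\omega^2\xi^2+4},\qquad |\mu'|=\frac{2}{\omega^2\xi^2+4}.$$

In particular $\varphi\not\equiv0$. We integrate by parts and use $|\varphi||\varphi'|\le\xi|\varphi|^2+|\varphi'|^2/(4\xi)$:

$$\begin{aligned}\|f\|_*^2-\|\tilde f\|_*^2+\|\varphi\|_*^2&=2\operatorname{Re}\int_{\xi_1}^{\xi_0}2\xi f\overline\varphi\,d\xi=2\operatorname{Re}\int_{\xi_1}^{\xi_0}\big(\mu|\varphi'|^2+\mu'\varphi'\overline\varphi\big)d\xi\\&\ge\int_{\xi_1}^{\xi_0}\Big(\frac{8\xi^2-2}{\omega^2\xi^2+4}\,\frac{|\varphi'|^2}{2\xi}-\frac{2}{\omega^2\xi^2+4}\,2\xi|\varphi|^2\Big)d\xi .\end{aligned}$$

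Of the two fractions with denominator $\omega^2\xi^2+4$, the first increases with $\xi$ and the second decreases. So we may replace them by their values at $\xi=3/2$. Wirtinger's inequality in the variable $\xi^2$, on an interval of length $\Delta\le4$, reads

$$\int_{\xi_1}^{\xi_0}\frac{|\varphi'|^2}{2\xi}\,d\xi\ge\frac{\pi^2}{16}\|\varphi\|_*^2 .$$

Hence

$$\|f\|_*^2-\|\tilde f\|_*^2\ge\Big(\frac{\pi^2-2}{\frac94\omega^2+4}-1\Big)\|\varphi\|_*^2>0,$$

because $\frac94\omega^2+4\le7.8025<7.86<\pi^2-2$. This proves (6.4).

**Case 2:** $z=i\omega$ with $\omega\ge1.3$. For every real $\omega\neq0$, (6.1) gives

$$J'=2\xi N,\qquad K'=2\xi N+4\xi J,\qquad I'=\omega(2\xi^2N-K).$$

For a constant $B>1$, define

$$b=\xi-\xi_0+\frac{B}{2\xi_0},\qquad A=\xi+b+\frac{(2\xi_0b-1)_+^2}{2\xi_0},\qquad \Phi=AJ-bK-\frac I\omega,$$

where $(\cdot)_+$ is the positive part. Then $A'=2\max\{1,2\xi_0b\}\ge4\xi b$ on $[\xi_L,\xi_0]$. Since $J\ge0$,

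$$\Phi'=(A'-4\xi b)J+2\xi(A-b-\xi)N\ge0. \tag{6.5}$$

We take $B=2.69$ and first show $\Phi(\xi_1)\ge0$. Put $X=\xi_0/\xi_1\in(1,5/3)$. If $\xi_1=\xi_L$, then $\Delta\ge2\sqrt3+2\ln X\ge2\sqrt3+X-1$, so

$$\Delta-X/\omega\ge2\sqrt3-1/1.3>B .$$

If $\Delta=4$, then $\Delta-X/\omega\ge4-5/3.9>B$. In both situations

$$-2\xi_0b(\xi_1)=2\xi_0(\xi_0-\xi_1)-B\ge\Delta-B\ge X/\omega .$$

Thus $-2\xi_1b(\xi_1)\ge1/\omega$. Since $K\ge2\xi|I|$ and $A(\xi_1)\ge2\xi_1-\xi_0>0$, we get $\Phi(\xi_1)\ge0$. By (6.5), $\Phi(\xi_0)\ge0$.

Normalize $N(\xi_0)=1$ and suppose that $J(\xi_0)\le1$. At $\xi_0$ we have $K=\xi_0^2+J^2+I^2$ and $A\ge2b>0$. Hence $AJ-bJ^2\le A-b$ and $-bI^2-I/\omega\le1/(4b\omega^2)$. Therefore

$$\Phi(\xi_0)\le\frac{\xi_0}{2}\Big(2+\frac{(B-1)^2}{\xi_0^2}+\frac1{B\omega^2}-B\Big)\le\frac{\xi_0}{2}\,(2+0.457+0.220-2.69)<0 .$$

This is a contradiction.

**Case 3:** $\operatorname{Re}z>0$. Keep the values $f(\xi_L),g(\xi_L)$ fixed and let $z$ vary. The function

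$$z\mapsto J(\xi_0)/N(\xi_0)=\operatorname{Re}\big(g(\xi_0)/f(\xi_0)\big)$$

is positive and harmonic in the open right half-plane. It is continuous up to $i\mathbb R\setminus\{0\}$, where it exceeds $1$ by Cases 1 and 2. For harmonic functions that are bounded below, the minimum principle allows finitely many exceptional boundary points, here $0$ and $\infty$. So the function is at least $1$. By the strong minimum principle it exceeds $1$. $\square$

**Proof of Theorem 6.1.** By Theorem 5.1 it suffices to exclude eigenvalues with $\operatorname{Re}\lambda\ge0$. Let $\mathcal AZ=\lambda Z$.

If $\lambda=0$, then $m$ is constant on each pipe, so $m=0$ by (4.1). By (4.5), $P$ is then constant on each pipe. Starting at $v^*$ we get $s=0$.

Now let $\lambda\ne0$, $\operatorname{Re}\lambda\ge0$, and assume (1.1). We argue by induction from the consumers towards $v^*$. By (4.2) and Lemma 6.2, $\Pi^e(0)\ge0$ for all $e$, with equality only if $Z$ vanishes on $e$. In that case (4.2) gives $\Pi^{e'}(0)=0$ for all edges $e'$ that follow $e$. Since $\Pi=0$ at $v^*$, we conclude that $Z=0$.

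Finally, consider a single pipe with $\theta L\ge2$. Suppose that $z=i\omega\ne0$ belongs to an eigenvalue. Then $f(\xi_L)=0$, and we may take $f(\xi_0)=g(\xi_0)=1$. Again $J\ge0$, so (6.5) holds. We choose $B=2+3/\xi_0^2$. With $d=\xi_0-\xi_L$, the inequality $\xi_0^2-\xi_L^2>2$ gives

$$2\xi_0d=\theta L+\ln(\xi_0^2/\xi_L^2)+d^2\ge2+2/\xi_0^2+1/\xi_0^2=B .$$

Thus $b(\xi_L)\le0$ and $\Phi(\xi_L)=-b(\xi_L)K(\xi_L)\ge0$. On the other hand, $\xi_0^2-\ln\xi_0^2\ge3$ implies $\xi_0^2>9/2$. So $B-1<5/3$ and

$$\Phi(\xi_0)=\frac{(B-1)^2-3}{2\xi_0}<0,$$

which contradicts (6.5). Hence there are no eigenvalues on the imaginary axis.

Now keep $\theta$ and $\xi_L$ fixed and increase $\xi_0$ until $\theta L\ge2\sqrt3$. The eigenvalues correspond to the zeros of the entire function $z\mapsto P(\xi_0)$, where $(y,P)(\xi_L)=(0,1)$. This function depends continuously on $\xi_0$. The constants in Lemma 5.2 are locally uniform in $\xi_0$, since its proof uses only strict inequalities and bounds for smooth coefficients. For $\operatorname{Re}\lambda\ge0$, applying (5.1) to $e^{\lambda t}Z$ and letting $t\to\infty$ gives $\|Z\|_2\le C\|Z\|_0$. So these eigenvalues are uniformly bounded. By the argument principle their number is constant along the deformation. At its end this number is zero. $\square$

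**Remark 6.3.** The existence result [11, Theorem 8.2] assumes that the set of feasible controls is nonempty. In the setting of Theorem 6.1, for compatible initial states that are sufficiently close to $U_{ref}$ in $H^2$, the control $u=0$ is feasible for every time horizon. So this assumption is then satisfied.

## 7. THE CONSTANTS CANNOT BE LOWERED

**Theorem 7.1.** *(i) For each $\Lambda<2\sqrt3$ there is a tree without compressors that has unstable stationary states with arbitrarily small Mach numbers. All its pipes have the same diameter and friction coefficient, and they satisfy $\theta L^e\ge\Lambda$.*

*(ii) On a single pipe with $\theta L<2$, the stationary states with sufficiently small Mach number are not locally exponentially stable.*

We perturb a standing wave of the gas at rest. Consider a tree without compressors, with common values of $D$ and $\theta$ and with supply density $1$. One consumer withdraws $q=\varepsilon$ and all others withdraw $q=\varepsilon^2$. We call the path from $v^*$ to the first consumer the *main line*.

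Put $\hat q=1$ on the main line and $\hat q=0$ elsewhere. For small $\varepsilon>0$, integration from $v^*$ gives a subsonic stationary state with $q_{ref}=\varepsilon\hat q+O(\varepsilon^2)$ and $\rho_{ref}=1+O(\varepsilon^2)$ in $C^1$.

**Lemma 7.2.** *Assume that, up to a factor, there is exactly one real $\phi\not\equiv0$ with $\phi_{xx}=-\phi$ on each edge such that $(s,m)=(\phi,i\phi_x)$ satisfies (4.1). Put*

$$\Gamma_e=\phi_x(0)^2-\phi_x(L^e)^2-\theta\int_0^{L^e}\phi_x^2\,dx .$$

*If the sum of the $\Gamma_e$ over the main line is positive, then for all small $\varepsilon>0$ the operator $\mathcal A$ has an eigenvalue with positive real part.*

**Proof.** Inserting fundamental solutions of the edge equations into (4.1) gives a determinant whose zeros are the eigenvalues. It is entire in $\lambda$ and continuous in $\varepsilon\ge0$. For $\varepsilon=0$ it vanishes at $\lambda=i$. It does not vanish identically, because $\mathcal A$ is then skew-adjoint.

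By Hurwitz's theorem there are eigenvalues $\lambda_\varepsilon\to i$. As $\varepsilon\to0$, each sequence of normalized eigenfunctions has a subsequence that converges in $C^1$ to a nonzero multiple of $(\phi,i\phi_x)$. By (4.3), these eigenfunctions satisfy

$$m_x=-\lambda_\varepsilon s+O(\varepsilon^2),\qquad s_x=-\lambda_\varepsilon m-\varepsilon\hat q\,(2m_x+\theta m)+O(\varepsilon^2).$$

We integrate $\partial_x\operatorname{Re}(s\overline m)$ over the tree. The nodal terms cancel by (4.2), and we obtain

$$\operatorname{Re}\lambda_\varepsilon\,\|(s,m)\|_0^2=\varepsilon\sum_{e}\hat q^e\Big(|m(0)|^2-|m(L^e)|^2-\theta\int_0^{L^e}|m|^2dx\Big)+O(\varepsilon^2).$$

The right-hand side is positive for small $\varepsilon$. $\square$

**Proof of Theorem 7.1.** (ii) Scaling $(t,x)$ and $(\rho,q)$, we may assume $L=\pi/2$ and supply density $1$. For $\phi=\sin x$ we get $\Gamma_e=1-\theta L/2>0$. Lemma 7.2 and Theorem 5.1 (i) give the assertion.

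(i) We may assume $\Lambda\ge2$. Let $\ell\in(0,1)$ and $n\in\mathbb N$, and put

$$\theta=\frac\Lambda\ell,\qquad \tau=\frac12+\frac1{2\sqrt3},\qquad k=\frac{\cos((1-\tau)\ell)}{\cos(\tau\ell)}>1 .$$

The main line consists of pipes $e_0,\dots,e_{n+1}$ of length $\ell$. Let $v_j$ be the node between $e_j$ and $e_{j+1}$. Define

$$\phi(x)=\begin{cases}\sin x/\sin\ell&\text{on } e_0,\\ k^{j-1}\cos(x-\tau\ell)/\cos(\tau\ell)&\text{on } e_j,\ 1\le j\le n,\\ k^n\cos(\ell-x)/\cos\ell&\text{on } e_{n+1}.\end{cases}$$

Then $\phi$ is continuous, with $\phi(v_j)=k^j$.

At each $v_j$ we attach a side pipe of length $L_j\in(\pi/2,3\pi/2)$ that leads to a consumer. On it we put $\phi=k^j\cos(L_j-x)/\cos L_j$. Since $\phi_x(0)=k^j\tan L_j$ there, we can choose $L_j$ such that $\phi_x$ satisfies (3.1). All pipes have length at least $\ell$, so $\theta L^e\ge\Lambda$.

The function $\phi$ is unique up to a factor. Indeed, since $\cos L_j\ne0$, a solution on a side pipe is determined by its value at $v_j$. So the value at the end of the main line determines the solution on all pipes, one after the other.

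As $\phi^2+\phi_x^2$ is constant on each pipe, for $1\le j\le n$ we have

$$\Gamma_{e_j}=(1-\vartheta)(k^{2j}-k^{2j-2}),\qquad \vartheta=\frac{\Lambda}{\ell}\,\frac{\int_0^\ell\sin^2(x-\tau\ell)\,dx}{\sin^2(\tau\ell)-\sin^2((1-\tau)\ell)} .$$

Moreover,

$$\lim_{\ell\to0}\vartheta=\Lambda\,\frac{\tau^3+(1-\tau)^3}{3(2\tau-1)}=\frac{\Lambda}{2\sqrt3}<1 .$$

On $e_{n+1}$ we have $\phi_x(\ell)=0$ and $|\phi_x|\le k^n\tan\ell$, so $\Gamma_{e_{n+1}}\ge-\Lambda k^{2n}\tan^2\ell$. Hence

$$\sum_{j=0}^{n+1}\Gamma_{e_j}\ge\Gamma_{e_0}-(1-\vartheta)+\big(1-\vartheta-\Lambda\tan^2\ell\big)k^{2n}.$$

Fix $\ell$ so small that the coefficient of $k^{2n}$ is positive. Since $\Gamma_{e_0}$ does not depend on $n$, the sum is positive for large $n$. Lemma 7.2 and Theorem 5.1 (iii) complete the proof. $\square$

## 8. COMPRESSORS SLOW DOWN THE CONVERGENCE

Fix a pipe with $\theta L\ge2\sqrt3$ and a subsonic stationary profile on it. Join $n$ copies of this pipe in series by compressors with the ratio $\kappa=\xi_0/\xi_L>1$. Repeating the profile gives a stationary state whose pressure range does not depend on $n$. By Theorem 6.1 it is locally exponentially stable.

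**Theorem 8.1.** *Put*

$$\alpha=\frac{\xi_L^2-1}{\xi_0^2-1}<\kappa^{-2},\qquad c_*=\frac{(\xi_0^2-1)(\xi_L^2-1)}{\xi_0+\xi_L}.$$

*For large $n$, the operator $\mathcal A$ of this line has a real eigenvalue*

$$\lambda_n=-\frac{\theta}{2c_*}\,\alpha^n\,(1+o(1)).$$

*Every rate $\gamma$ in Definition 4.1 satisfies $\gamma\le|\lambda_n|=O(\kappa^{-2n})$.*

**Proof.** Let $T(z)$ be the matrix that maps $(s,y)$ at $x=L$ to $(s,y)$ at $x=0$ for solutions of (4.5). It is entire in $z$ and real for real $z$. From (4.5) we read off

$$T(0)=\begin{pmatrix}\alpha&1-\alpha\\0&1\end{pmatrix},\qquad T_{21}(z)=(\xi_L^2-1)(\xi_0-\xi_L)\,z+O(z^2).$$

Both $s$ and $y$ are continuous at the compressors. So $\lambda=\theta z/2$ is an eigenvalue if and only if $(T(z)^n)_{11}=0$.

For small $z$, the matrix $T(z)$ has simple eigenvalues $\mu_1=1+O(z)$ and $\mu_2=\alpha+O(z)$. Hence $(T^n)_{11}=c(z)\mu_1^n+(1-c(z))\mu_2^n$ with

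$$c(z)=\frac{T_{11}-\mu_2}{\mu_1-\mu_2}=\frac{T_{12}T_{21}}{(\mu_1-\mu_2)(T_{22}-\mu_2)}=c_*z+O(z^2).$$

Since $n\alpha^n\to0$, we have

$$\alpha^{-n}\big(T(\alpha^n\zeta)^n\big)_{11}\to c_*\zeta+1$$

locally uniformly in $\zeta\in\mathbb R$. The intermediate value theorem gives zeros $\zeta_n\to-1/c_*$. The last assertion follows from Theorem 5.1 (i). $\square$

## 9. CONCLUSION

For an ideal gas on a tree with one supply node and positive demands, constant controls drive all nearby compatible states to the subsonic stationary state if $\theta^eL^e\ge2\sqrt3$ in every pipe. This confirms the expectation of [11] in its local form for such networks. No smaller constant guarantees stability on all trees. Even when (1.1) holds, the relaxation time can grow exponentially with the number of compressor stations.

The constant $2\sqrt3$ is sharp as a bound for all trees, but an individual tree may be stable without it. Our results are local, so they do not describe what the solutions of Section 7 do after they leave a neighbourhood of the stationary state. Networks with cycles and real gas laws are not covered.
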